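\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\renewcommand\emptyset\varnothing
\newcommand{\1}{\mathbf{1}}
\newcommand{\2}{\mathbf{2}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\NAE}{\mathbf{NAE}}
\newcommand{\BNAE}{\mathbf{BNAE}}
\newcommand{\CF}{\mathbf{CF}}
\newcommand{\LO}{\mathbf{LO}}
\DeclareMathOperator{\PCSP}{PCSP}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

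\title{A short proof of the hardness of\\approximate hypergraph colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dinur, Regev, and Smyth: for constant $2\leq k\leq\ell$ and $r\geq 3$, it is \NP-hard to colour a $k$-colourable $r$-uniform hypergraph with $\ell$ colours. We reduce directly from 3-SAT, and the analysis quotes only Lov\'asz's theorem on Kneser graphs. Earlier proofs also need a layered PCP theorem, or its combinatorial version due to Barto and Kozik. We replace that theorem, and the decoding argument built on it, by a pigeonhole argument about one violated clause.

The same reduction proves the two further theorems of Nakajima, Verwimp, Wrochna, and \v{Z}ivn\'y~[ICALP'25]. The analogous problem is \NP-hard for conflict-free colourings when $2\leq k\leq\ell$, $r\geq 3$, and $(k,r)\neq(2,4)$, and for linearly-ordered colourings when $3\leq k\leq\ell$ and $r\geq 4$.
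\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Graph and hypergraph colouring}
In approximate graph colouring, one is promised that the input graph is $k$-colourable and is asked to colour it with $\ell\geq k$ colours. Hardness for all constant $3\leq k\leq\ell$ follows from the $d$-to-1 conjecture with perfect completeness~\cite{GS20}. A proof for $d=2$ was recently announced~\cite{Ope26}; see also~\cite{FMW26}. We use none of these results. Our aim is to show how little is needed for the corresponding problem on hypergraphs.

A proper colouring of a graph can be generalised to hypergraphs in several ways. A \emph{nonmonochromatic} (NAE) colouring uses at least two colours on each edge. In a \emph{conflict-free} (CF) colouring, each edge sees some colour exactly once. In a \emph{linearly-ordered} (LO) colouring, each edge sees its largest colour exactly once.

\paragraph{Promise CSPs}
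We follow the notation of Nakajima, Verwimp, Wrochna, and \v{Z}ivn\'y~\cite{NVWZ25}. A \emph{structure} $\A$ of arity $r$ is a finite set $A$ with a relation $R^\A\subseteq A^r$. An $r$-uniform hypergraph is a structure whose relation is invariant under permuting coordinates.\footnote{As in~\cite{NVWZ25}, an edge may repeat a vertex. To forbid this, replace each vertex by $(r-1)\ell+1$ clones, and take as edges all tuples of distinct clones lying over an edge. Colourings lift to the clones. Conversely, from an $\ell$-colouring of the clones, give each original vertex a colour shared by $r$ of its clones.}
We write $\X\to\A$ if there is a \emph{homomorphism} from $\X$ to $\A$, that is, a map $X\to A$ sending each tuple of $R^\X$ to a tuple of $R^\A$.

For a \emph{template} $(\A,\B)$, meaning a pair with $\A\to\B$, the problem $\PCSP(\A,\B)$ is to distinguish inputs with $\X\to\A$ from inputs with $\X\not\to\B$. We prove hardness of this decision problem, which implies hardness of finding a homomorphism to $\B$ when $\X\to\A$. The three kinds of $k$-colouring are the homomorphisms to the following structures on $\{0,\dots,k-1\}$:
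\begin{align*}
\NAE^r_k &: \text{ the $r$-tuples that are not constant},\\
\CF^r_k &: \text{ the $r$-tuples in which some value occurs exactly once},\\
\LO^r_k &: \text{ the $r$-tuples in which the largest value occurs exactly once}.
\end{align*}

\paragraph{Nonmonochromatic colourings}
Our main goal is a simpler proof of the following theorem of Dinur, Regev, and Smyth~\cite{DRS05}. The case $r\geq 4$ goes back to Guruswami, H\aa stad, and Sudan~\cite{GHS02}.

\begin{restatable}{theorem}{thmnae}\label{thm:nae}
Fix $r\geq 3$ and $2\leq k\leq\ell$. Then $\PCSP(\NAE^r_k,\NAE^r_\ell)$ is \NP-hard.
\end{restatable}

The original proof combines the PCP theorem, parallel repetition, a layered form of Label Cover, and the chromatic numbers of Kneser and Schrijver graphs. Recent quantitative refinements~\cite{BKR26,FMW26} follow the same route. We consider only constant $\ell$ and do not recover those refinements.

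The simplest earlier proof that we know is due to Wrochna~\cite{Wro22} and appears in~\cite{NVWZ25}. It has two halves. The first selects a bounded set of coordinates for each polymorphism, by taking a maximal disjoint family of small sets that avoid as many colours as possible. It then shows that these selections meet along every long chain of minors. The second half is a theorem of Brandts, Wrochna, and \v{Z}ivn\'y~\cite{BWZ21}, which turns such a selection into \NP-hardness. That theorem rests either on the PCP theorem or on the combinatorial gap theorem of Barto and Kozik~\cite{BK22}.

We need neither the selection nor the second half. The new ingredient is Lemma~\ref{lem:separation}. Take two rich families of partial solutions of an unsatisfiable formula, and give each variable a value that is popular in the second family. The resulting assignment violates a clause. Every partial solution in the first family that sees this clause must depart from the popular value at one of its three variables. So, after passing to subfamilies, a single variable tells the two families apart.

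Repeating this step turns a supply of small avoiding sets into many pairwise disjoint ones. From those, Lov\'asz's theorem produces a small set that avoids one more colour. After $\ell$ rounds every colour is avoided, which is absurd.

\paragraph{Conflict-free and linearly-ordered colourings}
With a different matrix in the Kneser step, the argument also gives the other two theorems of~\cite{NVWZ25}, in their full ranges.

\begin{restatable}{theorem}{thmcf}\label{thm:cf}
Fix $r\geq 3$ and $2\leq k\leq\ell$. Then $\PCSP(\CF^r_k,\CF^r_\ell)$ is solvable in polynomial time if $(k,r)=(2,4)$, and is \NP-hard otherwise.
\end{restatable}

\begin{restatable}{theorem}{thmlo}\label{thm:lo}
Fix $r\geq 4$ and $3\leq k\leq\ell$. Then $\PCSP(\LO^r_k,\LO^r_\ell)$ is \NP-hard.
\end{restatable}

\paragraph{Relation to earlier proofs}
Several ingredients are borrowed, although we prove them here. The reduction is essentially that of Barto and Kozik~\cite{BK22}: partial solutions on small sets of variables, followed by the long code construction of~\cite{BBKO21}. Largeness notions like our richness, and their pigeonhole property, are standard and are used in~\cite{BK22} and by Guruswami, Ren, and Sandeep~\cite{GRS24}. Obtaining avoiding sets from Kneser graphs is the idea of~\cite{DRS05}, cast in algebraic terms in~\cite{BBKO21}. Gaining one colour at a time is from~\cite{Wro22,NVWZ25}, as is the repeated-colour trick in Lemma~\ref{lem:nae}, which appears there as a case of Hedetniemi's conjecture. The matrices in Sections~\ref{sec:cflo} and~\ref{sec:other} are from~\cite{NVWZ25}.

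Our contribution is the separation argument of Section~\ref{sec:separation} and the direct soundness analysis of Section~\ref{sec:avoiding}. Like its predecessors, the proof depends on topology through Lov\'asz's theorem.

\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$. For a structure $\A$ and a finite set $\Sigma$, the \emph{power} $\A^\Sigma$ has universe $A^\Sigma$. Its relation contains $(x_1,\dots,x_r)$ if $(x_1(\sigma),\dots,x_r(\sigma))\in R^\A$ for every $\sigma\in\Sigma$. In other words, the matrix with rows $x_1,\dots,x_r$ has all its columns in $R^\A$. A \emph{polymorphism} of $(\A,\B)$ is a homomorphism $f\colon\A^\Sigma\to\B$ with $\Sigma\neq\emptyset$. For $Y\subseteq\Sigma$, let $\1_Y$ be its indicator vector and let $\2_Y=2\cdot\1_Y$. When $\{0,1\}\subseteq A$, we abbreviate $f(\1_Y)$ to $f(Y)$.

If $\A\to\A'\to\B'\to\B$, then the identity map reduces $\PCSP(\A,\B)$ to $\PCSP(\A',\B')$. We refer to this as \emph{relaxation}.

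We reduce from 3-SAT, which is \NP-hard~\cite{Kar72}. Throughout, $\Phi$ is a CNF formula with variable set $V$ and with one, two, or three variables in each clause. A \emph{partial solution} on $U\subseteq V$ is a map $U\to\{0,1\}$ satisfying every clause whose variables all lie in $U$. The set of these maps is $\Sigma_U$. For $W\subseteq U$ and $S\subseteq\Sigma_U$, we write $S|_W=\{\sigma|_W\mid\sigma\in S\}$, which is a subset of $\Sigma_W$.

\begin{theorem}[Lov\'asz~\cite{Lov78}]\label{thm:lovasz}
Let $1\leq h\leq n/2$. If the $h$-element subsets of $[n]$ are coloured with fewer than $n-2h+2$ colours, then two disjoint subsets receive the same colour.
\end{theorem}

\begin{corollary}\label{cor:kneser}
If all subsets of a finite set $\Omega$ are coloured with $\ell$ colours, then there are disjoint $P,Q\subseteq\Omega$, possibly both empty, of the same colour and with $|\Omega\setminus(P\cup Q)|\leq\ell$.
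\end{corollary}
\begin{proof}
Let $n=|\Omega|$. If $n\leq\ell$, take $P=Q=\emptyset$. Otherwise apply Theorem~\ref{thm:lovasz} with $h=\lceil(n-\ell)/2\rceil$, for which $n-2h\in\{\ell-1,\ell\}$.
\end{proof}

\section{Proofs of hardness}

\subsection{Separating partial solutions}\label{sec:separation}

All numerical parameters in this subsection are positive integers.

\begin{definition}
A family of subsets of $V$ is \emph{$d$-rich} if every set of at most $d$ variables is contained in one of its members.
\end{definition}

\begin{lemma}\label{lem:pigeonhole}
Let $J\subseteq V$ and let $\cU$ be $(|J|+pd)$-rich. If every member of $\cU$ containing $J$ belongs to one of the families $\cU_1,\dots,\cU_p$, then some $\cU_i$ is $d$-rich.
\end{lemma}
\begin{proof}
Otherwise, for each $i$, some set $W_i$ of at most $d$ variables is contained in no member of $\cU_i$. Some member of $\cU$ contains $J\cup W_1\cup\dots\cup W_p$, and it belongs to no $\cU_i$.
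\end{proof}

The next lemma is the only place where we use what it means for $\Phi$ to be unsatisfiable.

\begin{lemma}\label{lem:separation}
Let $\Phi$ be unsatisfiable, let $\cU$ be $6d$-rich, and let $\cW$ be $6e$-rich. Fix $\sigma_U\in\Sigma_U$ for each $U\in\cU$, and $\tau_W\in\Sigma_W$ for each $W\in\cW$. Then there are $v\in V$ and $a\in\{0,1\}$ such that
\begin{align*}
&\{U\in\cU\mid v\in U,\ \sigma_U(v)\neq a\}\text{ is $d$-rich, and}\\
&\{W\in\cW\mid v\in W,\ \tau_W(v)=a\}\text{ is $e$-rich.}
\end{align*}
\end{lemma}
\begin{proof}
For each variable $v$, Lemma~\ref{lem:pigeonhole} with $J=\{v\}$ and $p=2$ gives a value $\alpha(v)$ such that the second family is $e$-rich for $a=\alpha(v)$. The assignment $\alpha\colon V\to\{0,1\}$ violates some clause; now let $J$ be its set of variables. If $U\in\cU$ contains $J$, then $\sigma_U$ satisfies this clause, so $\sigma_U(v)\neq\alpha(v)$ for some $v\in J$. As $6d\geq 3+3d$, Lemma~\ref{lem:pigeonhole} gives one $v\in J$ for which the first family is $d$-rich, with $a=\alpha(v)$.
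\end{proof}

By repetition, we can separate whole lists of partial solutions.

\begin{lemma}\label{lem:lists}
Let $\Phi$ be unsatisfiable and let $N=(mb)^2$. For $i\in[m]$, let $\cU_i$ be a $6^Nd_i$-rich family. For each member $U$ of these families, fix a nonempty $S_U\subseteq\Sigma_U$ of size at most $b$. Then there are $d_i$-rich subfamilies $\cU'_i\subseteq\cU_i$ and a set $J$ of at most $N$ variables with the following property. Whenever $i\neq j$, $U\in\cU'_i$, and $W\in\cU'_j$, each element of $S_U$ differs from each element of $S_W$ at some variable in $J\cap U\cap W$.
\end{lemma}
\begin{proof}
Write $S_U=\{\sigma^1_U,\dots,\sigma^b_U\}$, allowing repetitions. There are at most $N$ quadruples $(i,j,p,q)$ with $1\leq i<j\leq m$ and $p,q\in[b]$. For each in turn, apply Lemma~\ref{lem:separation} to the current $i$-th family with the solutions $\sigma^p_U$, and the current $j$-th family with the solutions $\sigma^q_W$. Pass to the two resulting subfamilies and add $v$ to $J$. Each step costs at most a factor of $6$ in richness. The families only shrink, so earlier separations persist.
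\end{proof}

\subsection{From avoiding sets to hardness}\label{sec:avoiding}

\begin{definition}[\cite{BBKO21,Wro22}]
Let $\{0,1\}\subseteq A$, let $f\colon A^\Sigma\to B$, and let $T\subseteq B$. A set $S\subseteq\Sigma$ is \emph{$T$-avoiding} for $f$ if $f(Y)\notin T$ whenever $S\subseteq Y\subseteq\Sigma$.
\end{definition}

\begin{theorem}\label{thm:criterion}
Let $(\A,\B)$ be a template such that $\{0,1\}\subseteq A$ and $R^\B$ has no constant tuple. Suppose that the following holds for some $m\geq 1$.
\begin{itemize}
\item[$(*)$] For every polymorphism $f\colon\A^\Sigma\to\B$ and all pairwise disjoint $S_1,\dots,S_m\subseteq\Sigma$, there are $Z,L\subseteq\Sigma$ such that $Z$ contains some $S_i$, $|L|\leq m$, and $L\cup S_1\cup\dots\cup S_m$ is $\{f(Z)\}$-avoiding for $f$.
\end{itemize}
Then $\PCSP(\A,\B)$ is \NP-hard.
\end{theorem}
\begin{proof}
Let $\ell=|B|$ and define the constants
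\[
b=(2m)^\ell,\qquad N=(mb)^2,\qquad D=6^N(N+\ell),\qquad K=D^\ell.
\]

\emph{The reduction.}
Given $\Phi$, take a copy of $\A^{\Sigma_U}$ for every $U\subseteq V$ with $|U|\leq K$. Whenever $W\subseteq U$, identify each $x\in A^{\Sigma_W}$ with the element $\sigma\mapsto x(\sigma|_W)$ of $A^{\Sigma_U}$. Call the resulting structure $\X$. It is glued from polynomially many pieces of bounded size, so it can be built in polynomial time. If $\A$ is a hypergraph, then so is $\X$.

\emph{Completeness.}
If $\alpha$ satisfies $\Phi$, send each $x\in A^{\Sigma_U}$ to $x(\alpha|_U)$. This respects the identifications and is a homomorphism $\X\to\A$.

\emph{Soundness.}
Suppose for a contradiction that $\Phi$ is unsatisfiable and $\X\to\B$. No $\Sigma_U$ with $|U|\leq K$ is empty, since $\A^\emptyset$ has a constant tuple. The homomorphism therefore restricts to polymorphisms $f_U\colon\A^{\Sigma_U}\to\B$. For $W\subseteq U$ we have:
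\begin{equation}\label{eq:restrict}
\text{if $S$ is $T$-avoiding for $f_U$, then $S|_W$ is $T$-avoiding for $f_W$.}
\end{equation}
Indeed, if $S|_W\subseteq Y\subseteq\Sigma_W$, then $Y'=\{\sigma\in\Sigma_U\mid\sigma|_W\in Y\}$ contains $S$, and the identifications give $f_W(Y)=f_U(Y')$.

For $T\subseteq B$, let $\cG_T$ consist of those $U$ with $|U|\leq K$ for which $f_U$ has a nonempty $T$-avoiding set of size at most $(2m)^{|T|}$. We show by induction on $t=0,\dots,\ell$ that
\[
\text{$\cG_T$ is $D^{\ell-t}$-rich for some $T\subseteq B$ of size $t$.}
\]
For $t=\ell$ this is the desired contradiction: no set is $B$-avoiding, so $\cG_B$ is empty. For $t=0$ it holds because $\cG_\emptyset$ contains every set of at most $K$ variables.

Suppose that it holds for a set $T$ of size $t<\ell$, and put $d=D^{\ell-t-1}$. Then $\cG_T$ is $6^N(N+\ell)d$-rich. For each $U\in\cG_T$, fix an avoiding set $S_U$ witnessing its membership. Lemma~\ref{lem:lists}, applied to $m$ copies of $\cG_T$, gives $(N+\ell)d$-rich subfamilies $\cU'_1,\dots,\cU'_m$ and a separating set $J$ of at most $N$ variables.

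Consider any $U\supseteq J$ with $|U|\leq(N+\ell)d$. For each $i$, choose $U_i\in\cU'_i$ containing $U$ and let $S_i=S_{U_i}|_U$. The nonempty sets $S_1,\dots,S_m$ are $T$-avoiding for $f_U$ by~\eqref{eq:restrict}, and they are pairwise disjoint because $J\subseteq U$. Take $Z$ and $L$ from $(*)$, and let $c=f_U(Z)$. Since $Z$ contains some $S_i$, we have $c\notin T$. The set $L\cup S_1\cup\dots\cup S_m$ avoids $c$ by $(*)$, and it avoids $T$ because it contains $S_1$. Its size is at most $m+m(2m)^t\leq(2m)^{t+1}$. Hence $U\in\cG_{T\cup\{c\}}$.

The sets of at most $(N+\ell)d$ variables form a $(|J|+\ell d)$-rich family, and there are at most $\ell$ choices of $c\notin T$. By Lemma~\ref{lem:pigeonhole}, $\cG_{T\cup\{c\}}$ is $d$-rich for one of them. This completes the induction.
\end{proof}

\subsection{Hardness of nonmonochromatic colouring}\label{sec:nae}

\begin{lemma}\label{lem:nae}
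For $r\geq 3$ and $\ell\geq 2$, the template $(\NAE^r_2,\NAE^r_\ell)$ satisfies $(*)$ with $m=\ell+1$.
\end{lemma}
\begin{proof}
Let $\Omega=\Sigma\setminus(S_1\cup\dots\cup S_{\ell+1})$. Give each $P\subseteq\Omega$ a colour that occurs at least twice among
\[
f(P\cup S_1),\ \dots,\ f(P\cup S_{\ell+1}).
\]
By Corollary~\ref{cor:kneser}, there are disjoint $P,Q\subseteq\Omega$ of the same colour $c$ such that $L=\Omega\setminus(P\cup Q)$ has size at most $\ell$. As $c$ occurs twice for each of them, we can choose $i\neq j$ so that $Z=P\cup S_i$ and $Z'=Q\cup S_j$ satisfy $f(Z)=f(Z')=c$.

Let $Y\supseteq L\cup S_1\cup\dots\cup S_{\ell+1}$, and consider the matrix with the $r$ rows $\1_Z,\1_{Z'},\1_Y,\dots,\1_Y$. Every column contains a $0$ because $Z\cap Z'=\emptyset$, and a $1$ because $Z\cup Z'\cup Y=\Sigma$. So $(c,c,f(Y),\dots,f(Y))$ is not constant, which means that $f(Y)\neq f(Z)$.
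\end{proof}

\thmnae*
\begin{proof}
Theorem~\ref{thm:criterion} and Lemma~\ref{lem:nae} give the case $k=2$. The other cases follow by relaxation, as $\NAE^r_2\to\NAE^r_k$.
\end{proof}

\subsection{Hardness of conflict-free and linearly-ordered colouring}\label{sec:cflo}

\begin{lemma}\label{lem:locf}
For $r\geq 4$ and $\ell\geq 3$, the template $(\LO^r_3,\CF^r_\ell)$ satisfies $(*)$ with $m=\ell+1$.
\end{lemma}
\begin{proof}
By Corollary~\ref{cor:kneser}, there are disjoint $P,Q\subseteq\Sigma$ with $f(\2_P)=f(\2_Q)$ such that $L=\Sigma\setminus(P\cup Q)$ has size at most $\ell$. One of the $\ell+1$ disjoint sets $S_i$ misses $L$; call it $Z$.

Let $Y\supseteq L$, and consider the matrix with rows $\2_P,\2_Q,\1_Y$ and $r-3\geq 1$ copies of $\1_Z$. A column in $P\cup Q$ contains exactly one $2$. A column in $L$ contains no $2$ and exactly one $1$. So every column has a unique maximum, and some value must occur exactly once in
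\[
\bigl(f(\2_P),\,f(\2_Q),\,f(Y),\,f(Z),\dots,f(Z)\bigr).
\]
The first two entries are equal, which forces $f(Y)\neq f(Z)$. Thus $L$, and hence every superset of $L$, is $\{f(Z)\}$-avoiding.
\end{proof}

\thmcf*
\begin{proof}
For $r=3$ we have $\CF^3_k=\NAE^3_k$, so Theorem~\ref{thm:nae} applies. For $r\geq 4$ and $k\geq 3$, use Theorem~\ref{thm:criterion}, Lemma~\ref{lem:locf}, and relaxation along $\LO^r_3\to\CF^r_k$.

Let $r\geq 5$ and $k=2$, and let $f$ be a polymorphism of $(\CF^r_2,\CF^r_\ell)$. Given three Boolean rows $x,y,z$ with no constant column, append $r-3\geq 2$ copies of their coordinatewise majority $w$. In each column, the minority value still occurs exactly once. So some value occurs exactly once in $(f(x),f(y),f(z),f(w),\dots,f(w))$, and therefore $f(x),f(y),f(z)$ are not all equal. Thus $f$ is a polymorphism of $(\NAE^3_2,\NAE^3_\ell)$. By Lemma~\ref{lem:nae}, condition $(*)$ holds, and Theorem~\ref{thm:criterion} applies.

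Finally, the tuples of $\CF^4_2$ are the Boolean quadruples with odd sum. Gaussian elimination over $\mathbb{Z}_2$ therefore finds a homomorphism to $\CF^4_2$ whenever there is one.
\end{proof}

\thmlo*
\begin{proof}
Use Theorem~\ref{thm:criterion}, Lemma~\ref{lem:locf}, and relaxation along $\LO^r_3\to\LO^r_k\to\LO^r_\ell\to\CF^r_\ell$.
\end{proof}

\subsection{Further consequences}\label{sec:other}

The three theorems are now proved. We end with two short additions. The first is the remaining hardness result of~\cite{NVWZ25}. It concerns the structure $\BNAE^{s,r-s}_\ell$ on $\{0,\dots,\ell-1\}$, whose relation contains an $r$-tuple unless that tuple is constant on some $s$ positions and also constant on the other $r-s$.

Here we need one more quoted result, the theorem of Alon, Frankl, and Lov\'asz~\cite{AFL86}. For $s\geq 2$ and $1\leq h\leq n/s$, it says that if $(s-1)\ell<n-s(h-1)$, then every $\ell$-colouring of the $h$-element subsets of $[n]$ has $s$ pairwise disjoint sets of the same colour.

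\begin{theorem}
Fix $\ell\geq 3$, $r\geq 4$, and $2\leq s\leq r-2$. Then $\PCSP(\LO^r_3,\BNAE^{s,r-s}_\ell)$ is \NP-hard.
\end{theorem}
\begin{proof}
We verify $(*)$ with $m=(s-1)\ell+1$ and apply Theorem~\ref{thm:criterion}. There are pairwise disjoint $P_1,\dots,P_s\subseteq\Sigma$ with $f(\2_{P_1})=\dots=f(\2_{P_s})$ such that $L=\Sigma\setminus\bigcup_jP_j$ has size less than $m$. Indeed, if $|\Sigma|<m$ then all $P_j$ can be empty, and otherwise the theorem just quoted applies with $h=\lceil(|\Sigma|-(s-1)\ell)/s\rceil$.

Let $Z$ be one of the $S_i$ that misses $L$, and let $Y\supseteq L$. Take the rows $\2_{P_1},\dots,\2_{P_s},\1_Y$ and $r-s-1$ copies of $\1_Z$. As in Lemma~\ref{lem:locf}, every column has a unique maximum. Since $f$ is constant on the first $s$ rows, it is not constant on the others. Hence $f(Y)\neq f(Z)$.
\end{proof}

The second addition is that Lemma~\ref{lem:lists} immediately gives the 3-SAT case of the layered combinatorial gap theorem of Barto and Kozik~\cite{BK22}.

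\begin{corollary}
Let $m,b\geq 1$, $N=(mb)^2$, and $n_i=6^{N(m+1-i)}$. Let $\Phi$ be unsatisfiable, with at least $n_1$ variables. For each $U\subseteq V$ whose size is one of $n_1,\dots,n_m$, fix a nonempty $S_U\subseteq\Sigma_U$ of size at most $b$. Then there is a chain $U_1\supseteq\dots\supseteq U_m$ with $|U_i|=n_i$ such that $S_{U_i}|_{U_j}\cap S_{U_j}=\emptyset$ for all $i<j$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:lists} with $\cU_i$ the family of all $n_i$-element sets and $d_i=n_{i+1}$, where $n_{m+1}=1$. Choose any $U_m\in\cU'_m$. Then, for $i=m-1,\dots,1$, use richness to choose $U_i\in\cU'_i$ containing $U_{i+1}$.
\end{proof}

\end{document}
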